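# The price of pure exploitation in bandit correlation clustering and minimum-cost combinatorial bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bandit correlation clustering a graph is clustered repeatedly, and each clustering reveals a random sample of every edge weight it pays for. The simplest policy is *pure exploitation* (PE): after a warm start that samples every weight, give the empirical means to an offline oracle and play its answer. PE can suffer linear regret, yet it performed best in the main experiments of the paper that introduced the problem. We show that, for minimization, its loss is within a distribution-free factor of the optimum. We consider combinatorial semi-bandits with additive losses whose outcomes lie in $[0,1]$ and are i.i.d. across rounds, and prove the following. (1) With independent arms, superarms of size at most $k$, and an oracle with factor $\rho$ on every input, the long-run factor is at most $\rho(\ln(\rho k)+O(\ln\ln k))$. Correlation-clustering instances match the leading term when $\rho=k^{o(1)}$. (2) With dependent arms and an exact oracle, the worst factor is linear in the number of arms, up to a logarithm. (3) With Pivot as the oracle, on complete graphs whose mean weights meet the probability constraint on average, PE keeps the offline factor 5, with regret bounded in the horizon. (4) With independent arms and an exact oracle with fixed tie-breaking, the worst long-run factor is exactly 2 for matroids, including ordinary multi-armed bandits. (5) Discarding the largest sample of each arm gives long-run factor $2\rho$ for every superarm family, under any dependence among arms.

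**Keywords** Correlation clustering · Combinatorial multi-armed bandit · Greedy algorithm · Approximation oracle · Regret analysis · Probability constraint

## 1 Introduction

*Correlation clustering* asks for a partition of a graph in which every edge carries two weights. In the minimization version, MIN-CC, the positive-type weight is paid if the endpoints are separated, and the negative-type weight is paid otherwise (Bansal et al. 2004). Gullo et al. (2023) introduced the version in which the weights are random and must be learned from the clusterings that are played. They modeled it as a *Combinatorial Multi-Armed Bandit* (CMAB) and proved a logarithmic approximation-regret bound for a policy based on lower confidence bounds.

**Correlation clustering without exploration.** Their study leaves two related questions. First, the practical oracle, Pivot (Ailon et al. 2008), is guaranteed to work only on constrained weights, and estimates need not meet the constraint. They left regret guarantees for heuristics built on Pivot open. Second, their best method with Pivot was *pure exploitation* (PE), which simply trusts the empirical means. They analyzed it only for symmetric distributions, where a sample of one weight also reveals the other.

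In general, PE can abandon a good solution forever after a few bad samples, so its regret is linear (Banihashem et al. 2023). But a MIN-CC oracle already loses a factor with respect to the optimum. The relevant question is therefore *what further factor is lost by never exploring*. We study this question for all minimum-cost combinatorial bandits with additive losses. The factor is finite because the running mean of a nonnegative loss reaches $\lambda$ times its expectation with probability at most $1/\lambda$. Rewards have no such protection against underestimation.

**Applications.** Exploration may be unacceptable when it means forming teams that are believed to work poorly. It may be impossible when self-interested users choose routes or suppliers from published averages. PE models both situations, and our bounds limit what any exploration scheme could gain in them.

**Contributions.** Outcomes lie in $[0,1]$ and are i.i.d. across rounds, and PE begins by sampling every arm. There are $d$ base arms, and superarms have size at most $k$. The *price* of PE is its long-run expected loss per round divided by the optimum.

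- With independent arms and an oracle that has factor $\rho$ on every input, the price is at most $\rho(\ln(\rho k)+O(\ln\ln k))$. The additive term is logarithmic in the horizon and involves no gaps. MIN-CC on planar graphs attains $\rho(1-o(1))\ln k$. Thus **the worst price with an exact oracle and independent arms is $(1+o(1))\ln k$** (Sect. 4.1).
- With dependent arms the price is $O(\rho d\log 2k)$, and it can be $\Omega(d)$ for MIN-CC with an exact oracle (Sect. 4.1).
- On complete graphs satisfying the global constraint of Gullo et al. (2023), **PE with Pivot keeps the factor 5 that Pivot has on known weights**. The regret against this factor is bounded in the horizon, under any dependence among the weights (Sect. 4.2).
- With independent arms and an exact oracle with fixed tie-breaking, the worst price on matroids is 2. For the ordinary $d$-armed bandit, the expected loss in $T$ rounds is at most twice the optimum plus $d(2+\ln T)$ (Sect. 4.3).
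- If each estimate ignores its $j$ largest samples, the price with a factor-$\rho$ oracle is at most $(1+1/j)\rho$, for every superarm family and any dependence (Sect. 4.4).

Section 2 reviews earlier work, Sect. 3 fixes the model, and Sect. 5 lists open questions. Full proofs are in the Appendix. The paper is theoretical and reports no experiments.

## 2 Background and related work

### 2.1 Correlation clustering

**Problem 1** (MIN-CC) Given a graph $G=(V,E)$ with weights $w_e^+,w_e^-\ge0$, find a partition of $V$ minimizing
$$\sum_{e\text{ cut}}w_e^++\sum_{e\text{ not cut}}w_e^- .$$

Write $n=|V|$ and $m=|E|$. General weights admit an $O(\log n)$-approximation (Charikar et al. 2005; Demaine et al. 2006).

Pivot picks a uniformly random unclustered vertex $u$, groups it with all unclustered $v$ such that $w_{uv}^+\ge w_{uv}^-$, and repeats. Its expected factor is 5 on complete graphs under the *probability constraint* $w_e^++w_e^-=1$ (Ailon et al. 2008). For weights in $[0,1]$, it suffices that $w_e^++w_e^-$ be at least 1 on average (Mandaglio et al. 2021; Gullo et al. 2023). This is the *global constraint*.

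Kuroki et al. (2024) also cluster with noisy weights. Their learner selects pairs to query and is judged on one final clustering.

### 2.2 Combinatorial bandits and the greedy algorithm

Policies based on confidence bounds preserve the factor of the oracle, up to logarithmic regret (Chen et al. 2016). PE, also called the greedy algorithm, has mainly been judged by whether its exact regret is sublinear. It succeeds when contexts are diverse (Kannan et al. 2018; Bastani et al. 2021) or when many arms are nearly optimal (Bayati et al. 2020; Jedor et al. 2021). Banihashem et al. (2023) bound its failure probability from below, and analyze agents with a constant amount of optimism. Slivkins et al. (2025) characterize its success for finite reward structures. We know of no earlier distribution-free multiplicative guarantee.

Several of our tools have precedents. Bayati et al. and Jedor et al. analyze greedy through the event that a running mean never crosses a threshold. Our stable superarms resemble self-confirming equilibria (Fudenberg and Levine 1993) and the decoys of Slivkins et al. The logarithmic cost of summing variables with $1/x$ tails goes back to Stein and Weiss (1969). Describing a greedy process by running extremes follows Weber (1992) and, for matroids, Gupta et al. (2019).

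## 3 Problem definition

There are $d$ base arms and a family $\mathcal A$ of nonempty subsets of $[d]$, the *superarms*, each of size at most $k$. In each round an outcome vector in $[0,1]^d$ is drawn independently from a fixed unknown distribution with mean $\mu$. The learner plays $A_t\in\mathcal A$, observes the outcomes of its arms, and pays their sum. The arms are *independent* if the coordinates of the outcome vector are.

For a vector $w$, write $w(A)=\sum_{i\in A}w_i$. Let $A^*$ be an optimal superarm, and put
$$\mathrm{OPT}=\mu(A^*),\qquad L_T=\mathbb E\sum_{t=1}^T\mu(A_t).$$

In CMAB-MIN-CC, edge $e$ has two base arms with outcomes $W_e^+,W_e^-$ and means $\mu_e^+,\mu_e^-$. A clustering plays the first if it cuts $e$, and the second otherwise. Hence $d=2m$ and $k=m$.

**Definition 1** (*$\rho$-oracle*) For $\rho\ge1$, a $\rho$-oracle maps every $w\in[0,1]^d$ to a superarm $A$ with $w(A)\le\rho\min_{B\in\mathcal A}w(B)$. It is *exact* if $\rho=1$.

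**Algorithm 1** PE

*Input:* an oracle $\mathbf O$, and $t_0\le d$ fixed superarms that cover all base arms.

1. In rounds $1,\dots,t_0$, play the fixed superarms.
2. In each later round, compute the empirical means $\hat\mu$ and play $\mathbf O(\hat\mu)$.

For MIN-CC we take $t_0=2$: first all singletons, then one cluster.

**Definition 2** (*Price*) If $\mathrm{OPT}>0$, the price of a policy on an instance is $\limsup_{T\to\infty}L_T/(T\cdot\mathrm{OPT})$.

The quantity $L_T-\lambda T\cdot\mathrm{OPT}$ is the $(1/\lambda,1)$-approximation regret of Gullo et al. (2023).

**Problem 2** (Price of pure exploitation) Given a class of superarm families and oracles, determine the supremum of the price of PE over all outcome distributions.

The maximization version has no positive guarantee. Take one edge that earns Bernoulli$(p)$ if it is not cut and $p^2$ if it is cut. With probability $1-p$ the first Bernoulli sample is 0, and an exact oracle cuts the edge forever. The long-run expected reward is then at most $2p$ times the optimum.

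## 4 Guarantees for pure exploitation

We treat arbitrary oracles (Sect. 4.1), then Pivot (Sect. 4.2), matroids (Sect. 4.3), and a modified estimator (Sect. 4.4).

### 4.1 General oracles

**Theorem 1** *Let PE use a $\rho$-oracle.*

*(a) Suppose that the arms are independent, and let $H=\ln(\rho k)+2\ln(\ln k+\frac52)+\frac{13}2$. For every $T$,*
$$L_T\le \rho H\cdot T\cdot\mathrm{OPT}+32\rho dH^2(1+\ln T)+t_0k .$$

*(b) Under any dependence among the arms, the price is at most $4\rho d(1+\ln 2k)$.*

*Proof (sketch)* Arms that keep being played are estimated correctly, and every other estimate is at most the peak of its running mean. Comparing with $A^*$ alone does not suffice, because the expected peak of an arm can be of order $\mu_i\ln(1/\mu_i)$. For (a) we treat the largest peak in $A^*$ separately. It matters only if PE avoids that arm, and then the cheapest superarm avoiding it caps the damage. For (b) we use the fact that superarm costs occupy only $d$ scales. See Appendix A.2. ∎

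**Theorem 2** *The following hold for CMAB-MIN-CC.*

*(a) For every $\rho\ge1$ and every large even $m$, there are a planar graph with $m$ edges, independent weights and a $\rho$-oracle for which the price of PE is at least $\rho(\ln m-O(\sqrt{\ln\ln m}))$. For $\rho=1$ this holds for every exact oracle.*

*(b) For every $m\ge3$, there are dependent weights on the $m$-cycle for which the price of PE with any exact oracle is at least $(m-1)/256$.*

*Proof (sketch)* For (a), an expensive edge looks free for a long time. Meanwhile it lets PE drop each random arm of a good clustering at its first nonzero loss. Stopping at that moment inflates the estimates by a logarithmic factor. When the expensive edge is exposed, the good clustering looks worse than a costly alternative. For (b), one common shock inflates options at many cost scales at once. See Appendix A.3. ∎

### 4.2 The Pivot oracle

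Pivot is not a 5-oracle, and the estimates of PE can violate the global constraint forever. Nevertheless, its guarantee survives. Let $g_e=|\mu_e^+-\mu_e^-|$.

**Theorem 3** *Let $G$ be complete and let $\sum_e(\mu_e^++\mu_e^-)\ge m$. Under any dependence among the weights, PE with one fresh run of Pivot per round satisfies*
$$L_T\le5\,T\cdot\mathrm{OPT}+2m+\sum_{e:\,g_e>0}\min\Big\{2\sqrt{nT},\ \frac{4n}{g_e^2}\Big\}.$$

*Proof (sketch)* The charging argument of Ailon et al. leaves slack $2(1-g_e)$ on each edge where the optimum plays the cheaper arm. Misjudging that edge costs at most 2 per round. The maximal inequality shows that it is misjudged in at most a $1-g_e$ fraction of the rounds, in expectation and up to lower-order terms. See Appendix A.4. ∎

The factor 5 cannot be lowered, even for deterministic weights. Give all edges weights $(w^+,w^-)=(1,0)$, except one edge with $(\frac12-\delta,\frac12+\delta)$. Then $\mathrm{OPT}\le\frac12+\delta$, while Pivot pays at least $\frac12-\delta+2(n-2)/n$ in expectation.

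Theorem 3 gives a regret guarantee of the kind that Gullo et al. asked for, for a policy with no exploration. It does not cover their two modified confidence-bound heuristics. It also differs from their experimental setup, which allows incomplete graphs and keeps the best of several Pivot runs.

### 4.3 Special superarm families

**Theorem 4** *Let $\mathcal A$ be the bases of a matroid, and let the arms be independent. Let the oracle be the greedy minimum-basis algorithm, with ties broken by a fixed order.*

*(a) The price of PE is at most 2. The constant is optimal already for two arms.*

*(b) If the superarms are the $d$ singletons and the warm start plays each once, then $L_T\le2\,T\cdot\mathrm{OPT}+d(2+\ln T)$.*

*Proof (sketch)* PE converges to the minimum basis for the peaks of the running means. An optimal arm $e$ is replaced by an arm $f$ with probability at most $\mu_e/\mu_f$, and the replacement costs at most $\mu_f$. See Appendix A.5. ∎

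### 4.4 Trimmed estimates

**The Trimmed-PE algorithm.** Fix an integer $j\ge1$. Trimmed-PE is Algorithm 1 with one change: each estimate is the average of the samples that remain after the $j$ largest are removed, or 0 if none remain. This is a mild form of optimism. It depends on neither the round number nor the scale of the losses.

**Theorem 5** *Suppose that the oracle has factor $\rho$ on every input, possibly only in expectation. Under any dependence among the arms, Trimmed-PE satisfies*
$$L_T\le\Big(1+\frac1j\Big)\rho\,T\cdot\mathrm{OPT}+d\big(\sqrt T+j(1+\ln T)\big)+t_0k .$$

*Proof (sketch)* For Bernoulli samples, the $(j+1)$-th power of the trimmed mean is dominated by a reverse martingale. Other distributions reduce to this case through their level sets. See Appendix A.6. ∎

Thus removing a single sample per arm eliminates both lower bounds of Theorem 2.

## 5 Conclusion

With independent arms and an exact oracle, never exploring costs a factor $(1+o(1))\ln k$ in the worst case. With fixed tie-breaking it costs a factor 2 on matroids. With Pivot under the global constraint, it leaves the worst-case factor unchanged.

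Three questions remain open. The dependent case has a logarithmic gap. We have not characterized the superarm families with bounded price. Finally, we do not know which other approximation algorithms keep their factor under PE.

## Appendix

### A.1: Preliminaries

The *tape* of arm $i$ is the sequence $X_{i,1},X_{i,2},\dots$ of its observed outcomes, continued with fresh samples after round $T$. Each superarm is chosen before the outcome of its round is drawn, so every tape is i.i.d. If the arms are independent, we may draw independent tapes in advance.

Let $\bar X_{i,s}$ be the mean of the first $s$ entries, and call $S_i=\sup_s\bar X_{i,s}$ the *peak* of arm $i$. We write $x_+=\max\{x,0\}$.

We use Doob's inequality: a nonnegative reverse martingale $(U_s)$ with mean $\theta$ satisfies $\Pr[\sup_sU_s\ge x]\le\theta/x$ (Doob 1953). Sample means of an i.i.d. sequence are reverse martingales, and so are its U-statistics (Berk 1966).

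**Lemma 1** *A tape with mean $\mu$ and peak $S$ has the following properties.*

*(i) $S\ge\mu$ almost surely, and $\Pr[S\ge x]\le\mu/x$ for $x>0$.*

*(ii) For $0<u\le w$, $\ \mathbb E[\min\{S,w\}\mathbf 1\{S\ge u\}]\le\mu(1+\ln(w/u))$.*

*(iii) For $\delta>0$, both $\sum_s\Pr[\bar X_s\ge\mu+\delta]$ and $\sum_s\Pr[\bar X_s\le\mu-\delta]$ are at most $1/(2\delta^2)$.*

*Proof* Part (i) follows from the strong law and Doob's inequality. The expectation in (ii) equals $u\Pr[S\ge u]+\int_u^w\Pr[S>x]\,dx$, and (i) applies. Part (iii) follows by summing the bound $e^{-2s\delta^2}$ of Hoeffding (1963). ∎

### A.2: Proof of Theorem 1

**Definition 3** (*Stable superarm*) For $\gamma\ge1$, a superarm $A$ is $\gamma$-stable if
$$\mu(A)\le\gamma\big(\mu(B\cap A)+S(B\setminus A)\big)\quad\text{for all }B\in\mathcal A .$$
Let $Z_\gamma$ be the largest value of $\mu(A)$ over the $\gamma$-stable superarms.

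Since $S\ge\mu$, the superarm $A^*$ is stable, and every stable $A$ satisfies $\mu(A)\le\gamma S(B)$ for all $B$. If $\mathrm{OPT}=0$, then $Z_\gamma=0$. We therefore assume $\mathrm{OPT}>0$ in Lemmas 3–5.

**Lemma 2** *Let $0<\varepsilon\le\frac18$ and $\gamma=\rho(1+4\varepsilon)$. Then*
$$L_T\le T\,\mathbb E Z_\gamma+\frac{\rho d(1+\ln T)}{2\varepsilon^2}+t_0k .$$

*Proof* For $t>t_0$, let $r_t=\sum_{i\in A_t}(|\hat\mu_i-\mu_i|-\varepsilon\mu_i)_+$, using the estimates at the start of round $t$. For every $B\in\mathcal A$,
$$(1-\varepsilon)\mu(A_t)-r_t\le\hat\mu(A_t)\le\rho\,\hat\mu(B)\le\rho(1+\varepsilon)\big(\mu(B\cap A_t)+S(B\setminus A_t)\big)+\rho r_t .$$
If $2\rho r_t\le\varepsilon\mu(A_t)$, then $A_t$ is $\gamma$-stable, because $(1+\varepsilon)/(1-2\varepsilon)\le1+4\varepsilon$. So in all cases
$$\mu(A_t)\le Z_\gamma+2\rho r_t/\varepsilon.$$

Playing an arm increases its sample count. Hence
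$$\sum_t r_t\le\sum_i\sum_{s\le T}\big(|\bar X_{i,s}-\mu_i|-\varepsilon\mu_i\big)_+ .$$
Arms with $\mu_i=0$ contribute nothing. For the others, use $(y-a)_+\le y^2/(4a)$ and $\operatorname{Var}\bar X_{i,s}\le\mu_i/s$. Each term then has expectation at most $1/(4\varepsilon s)$. Summing, and adding $t_0k$ for the warm start, proves the lemma. ∎

Put $\Lambda=\ln k+\frac52$. For a superarm $B$, let $M(B)=\max_{i\in B}S_i$ and $R(B)=S(B)-M(B)$.

**Lemma 3** *If the arms are independent and $c=\mu(B)$, then*
$$\mathbb ER(B)\le(\Lambda-1)c,\qquad \mathbb E\ln\frac{S(B)}c\le\ln\Lambda+1 .$$

*Proof* Let $N_x=|\{i\in B:S_i>x\}|$, so that $R(B)=\int_0^\infty(N_x-1)_+\,dx$. We have $(N_x-1)_+\le\min\{k,N_x,\binom{N_x}2\}$. Lemma 1(i) and independence give
$$\mathbb ER(B)\le\int_0^{c/k}k\,dx+\int_{c/k}^c\frac cx\,dx+\int_c^\infty\frac{c^2}{2x^2}\,dx=(\Lambda-1)c .$$

Next,
$$S(B)/c\le(1+R(B)/c)\cdot\max\{1,M(B)/c\}.$$
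By Jensen's inequality, the logarithm of the first factor has expectation at most $\ln\Lambda$. The logarithm of the second has expectation at most 1, because $\Pr[M(B)>ce^y]\le e^{-y}$. ∎

**Lemma 4** *If the arms are independent, then $\mathbb EZ_\gamma\le\gamma\big(\ln(\gamma k)+2\ln\Lambda+\frac{11}2\big)\mathrm{OPT}$.*

*Proof* For $f\in A^*$, let $B_f$ minimize $\mu$ among the superarms that avoid $f$. Set
$$u_f=\frac{\mu(B_f)}{\gamma\Lambda},\qquad Y_f=\min\{S_f,S(B_f)\}\,\mathbf 1\{S_f\ge u_f\}.$$
If no superarm avoids $f$, set $Y_f=0$. With $R=R(A^*)$, we claim that
$$Z_\gamma\le\gamma\Big(\frac{\Lambda}{\Lambda-1}R+\mathrm{OPT}+\sum_{f\in A^*}Y_f\Big).\tag{1}$$

Let $A$ be stable, and let $f$ have the largest peak in $A^*$. There are three cases.

- If $f\in A$, stability against $A^*$ gives $\mu(A)\le\gamma(R+\mu_f)\le\gamma(R+\mathrm{OPT})$.
- If $S_f\le R/(\Lambda-1)$, then $\mu(A)\le\gamma(R+S_f)\le\gamma\Lambda R/(\Lambda-1)$.
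- Otherwise $A$ avoids $f$, and $\mu(B_f)\le\mu(A)\le\gamma(R+S_f)\le\gamma\Lambda S_f$. So $S_f\ge u_f$. Stability against both $A^*$ and $B_f$ then gives $\mu(A)\le\gamma\min\{R+S_f,S(B_f)\}\le\gamma(R+Y_f)$.

This proves (1).

The variable $S(B_f)$ is independent of $S_f$ and is at least $u_f$. Condition on it, apply Lemma 1(ii), and then apply Lemma 3:
$$\mathbb EY_f\le\mu_f\Big(1+\ln(\gamma\Lambda)+\mathbb E\ln\frac{S(B_f)}{\mu(B_f)}\Big)\le\mu_f(2+\ln\gamma+2\ln\Lambda).$$
Taking expectations in (1) gives $\mathbb EZ_\gamma\le\gamma(\Lambda+3+\ln\gamma+2\ln\Lambda)\mathrm{OPT}$. ∎

**Lemma 5** *Under any dependence, $\mathbb EZ_\gamma\le4\gamma d(1+\ln2k)\,\mathrm{OPT}$.*

*Proof* If $S(A^*)\ge y$, then $\sum_{i\in A^*}\min\{S_i,y\}\mathbf 1\{S_i\ge y/(2k)\}\ge y/2$. Markov's inequality and Lemma 1(ii) give
$$\Pr[S(A^*)\ge y]\le2(1+\ln2k)\,\mathrm{OPT}/y .$$

Sort the means increasingly, and let $P_i=\mu_1+\dots+\mu_i$, with $P_0=0$. A subset sum in $(P_{i-1},P_i]$ uses an index at least $i$. It is therefore at least $\max\{P_{i-1},\mu_i\}\ge P_i/2$. Since $Z_\gamma$ is a subset sum and $Z_\gamma\le\gamma S(A^*)$,
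$$\mathbb EZ_\gamma\le\sum_{i:\,P_i>0}P_i\Pr\Big[S(A^*)\ge\frac{P_i}{2\gamma}\Big]\le4\gamma d(1+\ln2k)\,\mathrm{OPT}.\qquad∎$$

*Proof of Theorem 1* For (a), take $\varepsilon=1/(8H)$ in Lemma 2. Lemma 4 gives
$$\mathbb EZ_\gamma\le\rho\Big(1+\frac1{2H}\Big)\Big(H-1+\frac1{2H}\Big)\mathrm{OPT}\le\rho H\cdot\mathrm{OPT}.$$
For (b), combine Lemmas 2 and 5, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

### A.3: Proof of Theorem 2

#### A.3.1: Independent weights

**The instance.** Let $m=2r+2$ with $r$ large, and set
$$\sigma=2\sqrt{\ln\ln r},\qquad \varepsilon=\frac1{\rho r^7},\qquad\eta=\frac{\varepsilon}{r^4},\qquad\theta=\rho\varepsilon(\ln r-\sigma-1).$$
Then $\rho r\eta<\theta<r^{-6}$. The graph is $K_{2,r+1}$, with sides $\{a,b\}$ and $\{z,c_1,\dots,c_r\}$. The weights are as follows.

| Edge | $W^+$ (paid if cut) | $W^-$ (paid if not cut) |
|---|---|---|
| $az$ | Bernoulli$(r^{-5})$ | $0$ |
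| $bz$ | $\theta$ | $0$ |
| $ac_i$ | $\varepsilon\cdot$Bernoulli$(1/r)$ | $\eta$ |
| $bc_i$ | $0$ | $1$ |

Grouping $\{a,b,z\}$ and isolating every $c_i$ shows that $\mathrm{OPT}\le\varepsilon$. Also $\mathrm{OPT}>0$.

Let $C_{\rm bad}$ isolate $b$ and group all other vertices. It costs $\theta+r\eta$ and plays only deterministic arms. The oracle returns $C_{\rm bad}$ whenever it is within a factor $\rho$ of optimal, and any optimal clustering otherwise. After the warm start, all deterministic arms are known exactly.

**A likely event.** Let $\tau_i$ be the position of the first nonzero entry on the tape of $W^+_{ac_i}$. Define $\tau_0$ in the same way for $W^+_{az}$. Let $\mathcal G$ be the event
$$\max_{i\ge1}\tau_i\le r^3,\qquad r^3+2<\tau_0\le r^6,\qquad\sum_{i=1}^r\frac1{\tau_i}\ge\ln r-\sigma .$$
By Markov's inequality and union bounds, the first two conditions fail with total probability at most $3/r$.

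For the third, the geometric distribution gives
$$\mathbb E[1/\tau_i]=\frac{\ln r}{r-1},\qquad \mathbb E[1/\tau_i^2]\le\frac2r.$$
A sum of independent nonnegative variables $Y_i$ falls $\sigma$ below its mean with probability at most $\exp(-\sigma^2/(2\sum_i\mathbb EY_i^2))$ (Maurer 2003). Here this is at most $e^{-\sigma^2/4}=1/\ln r$. So $\Pr[\mathcal G]\ge1-3/r-1/\ln r$. We now follow PE on $\mathcal G$.

**First phase.** This phase lasts while $\hat\mu_{az}^+=0$. We show by induction that each $\hat\mu^+_{ac_i}$ is either 0 or $\varepsilon/\tau_i$, and the latter exceeds $\eta$.

Consider the clustering that groups $b$ with $z$, groups $a$ with those $c_i$ whose estimate is nonzero, and isolates the other $c_i$. It attains the smaller estimate on every edge, so every optimal clustering does too. Its estimated cost is at most $r\eta<\theta/\rho$, so the oracle returns an optimal clustering. Hence $ac_i$ is cut until its first nonzero outcome and is not cut afterwards. This completes the induction.

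By the end of round $r^3+2$ all these outcomes have occurred, and the phase is not over. From then on $c_1$ is with $a$, $z$ is with $b$, and $b$ is apart from $c_1$. So $az$ is cut until its first nonzero outcome. At that point $\hat\mu_{az}^+=1/\tau_0>\theta$.

**Second phase.** A clustering that groups $a$ with $b$ pays either 1 or $\varepsilon/\tau_i$ for each $i$. Its estimated cost is at least
$$\varepsilon(\ln r-\sigma)>(\theta+r\eta)/\rho.$$
A clustering that separates $a$ from $b$ cuts $az$ or $bz$. Its estimated cost is at least $\theta+r\eta$, with equality only for $C_{\rm bad}$.

Thus the oracle returns $C_{\rm bad}$. For $\rho=1$ it is the unique optimum, so every exact oracle does so. No estimate changes afterwards, and $C_{\rm bad}$ is played forever. The price is at least
$$\Pr[\mathcal G]\,\theta/\varepsilon=\rho\big(\ln m-O(\sqrt{\ln\ln m})\big).\qquad∎$$

#### A.3.2: Dependent weights

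**The instance.** Let the cycle have edges $e_0,\dots,e_J$, where $J=m-1$. The possible sets of cut edges are the empty set and all sets of size at least 2. For $1\le j\le J$, put
$$p=2^{-J-2},\qquad\varepsilon=\frac pJ,\qquad w_j=2-\frac jJ,\qquad\nu_j=2^{j+1}\varepsilon p,\qquad\eta=\frac{\nu_1}J .$$
Edge $e_0$ has $(W^+,W^-)=(0,1)$. For $j\ge1$, edge $e_j$ has
$$W^-=\eta,\qquad W^+=\varepsilon w_j\xi+Y_j.$$
Here $\xi\sim$ Bernoulli$(p)$ is common to all edges. The variables $Y_j\in\{0,\frac12\}$ are independent of $\xi$ and of each other, with means chosen so that $\mathbb EW^+=\nu_j$. Note that $\Pr[Y_j\ne0]\le2\nu_j\le\varepsilon$. Cutting $e_0$ and $e_1$ shows that $\mathrm{OPT}\le2\nu_1=8\varepsilon p$.

**The shock.** Number the rounds other than round 2 consecutively, and let $\tau$ be the first of them with $\xi=1$. Fix $j$. Let $\mathcal G_j$ be the event that $\tau\le2^{J-j}$ and that all $Y_i$ vanish up to and including that round. By independence,
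$$\Pr[\mathcal G_j]\ge\tfrac12p\,2^{J-j}\,(1-J2^J\varepsilon)\ge2^{-j-4}.$$
While all estimates $\hat\mu^+$ are 0, the unique optimum cuts every edge. So on $\mathcal G_j$, just after the shock, each $e_i$ with $i\ge1$ has estimate $\varepsilon w_i/\tau>\eta$.

Conditionally on the history so far, the later samples of $W^+_{e_j}$ are i.i.d. By Lemma 1(i), with probability at least $\frac12$ their running mean never exceeds $2\nu_j$, which is at most $\varepsilon/\tau$. The estimate of $e_j$ then stays at most $\varepsilon w_j/\tau$.

In that case no $e_i$ with $1\le i<j$ is ever cut again. Indeed, $w_i>w_j$, so uncutting $e_i$ while making sure that $e_0$ and $e_j$ are cut would strictly lower the estimated cost. Every later clustering therefore cuts nothing or cuts some $e_i$ with $i\ge j$. Either way its mean loss is at least $\nu_j$.

Hence $\Pr[\mu(A_t)\ge\nu_j]\ge2^{-j-5}$ for all $j$ and all $t>2^J$. Since the $\nu_j$ double,
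$$\mathbb E\mu(A_t)\ge\sum_{j=1}^J\frac{\nu_j}2\,2^{-j-5}=\frac{J\varepsilon p}{32}\ge\frac J{256}\,\mathrm{OPT}.\qquad∎$$

### A.4: Proof of Theorem 3

For each edge $e$, call one arm *cheap* and the other *costly*, so that their means satisfy $l_e\le h_e$. Then $g_e=h_e-l_e$. Let $D$ be the set of edges on which a fixed optimal clustering plays the costly arm.

In round $t\ge3$, edge $e$ is *positive* if $\hat\mu_e^+\ge\hat\mu_e^-$. Its *preferred* arm is $W_e^-$ if it is positive, and $W_e^+$ otherwise. The edge is *misjudged* if its preferred arm is the costly one. Let $F_t$ be the set of misjudged edges. Let $v_e$ be the probability, given the past, that Pivot does not play the preferred arm of $e$.

**Lemma 6** *Given the past, the expected loss in round $t\ge3$ is at most*
$$\mathrm{OPT}+2|D|+\sum_{e\in F_t\setminus D}\big(g_e(1-v_e)+2v_e\big).$$

*Proof* We use the triangle weights of Ailon et al. (2008). A triangle is *bad* if exactly two of its edges are positive. For a bad triangle $\Delta$, let $3\beta_\Delta$ be the probability that one of its vertices becomes the pivot while all three are unclustered. By symmetry, each vertex does so with probability $\beta_\Delta$.

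Pivot fails to play the preferred arm of $e$ exactly when this happens for a bad triangle containing $e$, with the pivot opposite to $e$. These events are disjoint, so $v_e=\sum_{\Delta\ni e}\beta_\Delta$.

No clustering plays all three preferred arms of a bad triangle. Outside $D\cup F_t$, the optimal clustering plays the preferred arm. So every bad triangle meets $D\cup F_t$, and
$$\sum_{e\notin D\cup F_t}v_e\le2\sum_\Delta\beta_\Delta\le2\sum_{e\in D\cup F_t}v_e\le2|D|+2\sum_{e\in F_t\setminus D}v_e .$$
The expected loss equals
$$\sum_el_e+\sum_{e\in F_t}g_e(1-v_e)+\sum_{e\notin F_t}g_ev_e,$$
while $\mathrm{OPT}=\sum_el_e+\sum_{e\in D}g_e$. In the last two sums of the expected loss, bound the terms with $e\in D$ by $g_e$ and those with $e\notin D\cup F_t$ by $v_e$. The lemma follows. ∎

Let $U_e^h$ count the rounds $3\le t\le T$ in which $e$ is misjudged and its costly arm is played. Let $U_e^l$ count those in which it is misjudged and its cheap arm is played.

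**Lemma 7** *If $g_e>0$, then*
$$\mathbb E[g_eU_e^h+2U_e^l]\le2(1-g_e)T+\min\{2\sqrt{nT},\,4n/g_e^2\}.$$
*If $g_e=0$, the left side is at most $2T$.*

*Proof* The second statement is immediate. For the first, we drop the subscript $e$.

Exactly one arm of $e$ is played in each round. We may therefore draw its two tapes in advance, independently of each other and of the coins of Pivot. In each round we read the next entry for the played arm, and draw the other outcomes from their conditional distribution given that entry. This preserves the law of the observations.

Let $S$ be the peak of the cheap tape, and let $\bar Y_s$ be the running means of the costly tape. For $y\in[0,1]$,
$$\Pr[S\ge y]\le1-(y-l).\tag{2}$$
This is trivial for $y\le l$. For $y>l$ it follows from Lemma 1(i), since $l/y=1-(y-l)/y$.

If an endpoint of $e$ is the first pivot, the preferred arm is played. So in a misjudged round, given the past and both tapes, the sample count of the costly arm increases with probability at least $2/n$. This gives the following fact.

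(∗) *Given both tapes, for each $s$, the expected number of misjudged rounds that begin with exactly $s$ samples of the costly arm is at most $n/2$.*

*The first bound.* A misjudged round with count $s$ has $\bar Y_s\le S$. By (∗) and Lemma 1(iii), $\mathbb E[U^h+U^l\mid S]\le\varphi(S)$, where
$$\varphi(x)=\min\Big\{T,\frac n{4(h-x)^2}\Big\}\ \text{ for }x<h,\qquad\varphi(x)=T\ \text{ for }x\ge h .$$
The function $\varphi$ is nondecreasing. By (2), $S$ is stochastically dominated by a uniform variable on $[l,l+1]$. Therefore
$$\mathbb E[U^h+U^l]\le(1-g)T+\int_0^\infty\min\Big\{T,\frac n{4\delta^2}\Big\}d\delta=(1-g)T+\sqrt{nT}.$$
Multiplying by 2 gives the first bound.

*The second bound.* Each count $s$ contributes at most once to $U^h$. By (2) and the independence of the tapes,
$$\mathbb EU^h\le\sum_{s\le T}\Pr[S\ge\bar Y_s]\le\sum_{s\le T}\mathbb E[1-\bar Y_s+l]=(1-g)T .$$

Let $x=(l+h)/2$. In a misjudged round, the cheap estimate is at least $x$ or the costly estimate is at most $x$. By Lemma 1(iii), the cheap arm is played in at most $2/g^2$ rounds of the first kind, in expectation. By (∗) and Lemma 1(iii), there are at most $n/g^2$ misjudged rounds of the second kind, in expectation. So $\mathbb EU^l\le(n+2)/g^2\le2n/g^2$, which gives the second bound. ∎

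*Proof of Theorem 3* The global constraint gives
$$\mathrm{OPT}=\sum_e\frac{h_e+l_e}2+\sum_{e\in D}\frac{g_e}2-\sum_{e\notin D}\frac{g_e}2\ \ge\ \frac12\Big(|D|+\sum_{e\notin D}(1-g_e)\Big).\tag{3}$$
Summing Lemma 6 over the rounds and adding the warm start,
$$L_T\le2m+T(\mathrm{OPT}+2|D|)+\sum_{e\notin D}\mathbb E[g_eU_e^h+2U_e^l].$$
Now apply Lemma 7. The coefficient of $T$ becomes $\mathrm{OPT}+2|D|+2\sum_{e\notin D}(1-g_e)$, which is at most $5\,\mathrm{OPT}$ by (3). ∎

### A.5: Proof of Theorem 4

**Part (a).** Let $B(w)$ be the minimum basis for weights $w$, under the fixed tie-breaking order. In this part, take the supremum defining $S_i$ only over counts at least the number of warm-start samples of arm $i$. Lemma 1(i) still holds.

*The limit.* The supremum is attained almost surely. If $S_i>\mu_i$, this follows from $\bar X_{i,s}\to\mu_i$. If $S_i=\mu_i$, it follows because a centered random walk is nonnegative infinitely often.

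Let $f\notin B(S)$. Under the weights $S$, arm $f$ comes last in its fundamental circuit. Suppose that its estimate reaches $S_f$. All other estimates are at most their peaks, so $f$ also comes last in that circuit under $\hat\mu$. Then $f$ is not played, its estimate stays at $S_f$, and it is never played again. So every arm outside $B(S)$ is played finitely often, and $A_t=B(S)$ eventually. By bounded convergence, $L_T/T\to\mathbb E\mu(B(S))$.

*Its cost.* Take $A^*=B(\mu)$. Start from weights $w$ equal to $\mu$ on $A^*$ and to $S$ elsewhere, so that $B(w)=A^*$. In a fixed order, raise the weight of each $e\in A^*$ from $\mu_e$ to $S_e$. Throughout, $w\ge\mu$.

Raising $w_e$ either leaves the minimum basis unchanged or exchanges $e$ for the lightest other element $f$ of its fundamental cocircuit. The element $f$ is determined by the weights before this step, so it is independent of $S_e$. The exchange requires $S_e\ge w_f\ge\mu_f$. Given the earlier weights, the expected increase of $\mu(B(w))$ is therefore at most
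$$\mu_f\Pr[S_e\ge\mu_f]\le\mu_e.$$
Summing over $e\in A^*$ gives $\mathbb E\mu(B(S))\le2\,\mathrm{OPT}$.

*Tightness.* Take one Bernoulli$(p)$ arm and one arm equal to $1-p$, with $p<\frac12$. With probability $p$ the first Bernoulli sample is 1, and PE pays $1-p$ forever. Otherwise its mean loss is at least $p$ per round. The price is at least $2(1-p)$.

**Part (b).** Let $*$ be an optimal arm. Run PE on the tapes of the other arms alone. Let $I_q$ be its $q$-th choice after the warm start, and let $y_q$ be the largest estimate that arm $I_q$ has had up to that choice. These variables are independent of $S_*$.

In the actual run, the choices other than $*$ form an initial segment of $(I_q)$. The $q$-th occurs only if $S_*\ge y_q$, since $I_q$ has then been chosen over $*$ at each of its estimates. By Lemma 1(i), for all $\nu,y\ge0$,
$$\nu\Pr[S_*\ge y]\le\mathrm{OPT}+(\nu-y)_+.$$
The warm start costs at most $d$, and the plays of $*$ cost at most $T\cdot\mathrm{OPT}$. Applying the last inequality to $q=1,\dots,T$ gives
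$$L_T\le d+2T\cdot\mathrm{OPT}+\sum_i\mathbb E\sum_{s\le T}\Big(\mu_i-\max_{s'\le s}\bar X_{i,s'}\Big)_+ .$$

For $0<x\le\mu_i$, let $\tau_x$ be the first $s$ with $\bar X_{i,s}\ge\mu_i-x$. The inner sum is at most $\int_0^{\mu_i}\min\{T,\tau_x\}\,dx$. The walk with steps $X_{i,s}-\mu_i+x$ has drift $x$ and is at most 1 up to time $\tau_x$. Wald's identity gives $\mathbb E\min\{T,\tau_x\}\le1/x$. So each arm contributes at most $\int_0^1\min\{T,1/x\}\,dx=1+\ln T$. ∎

### A.6: Proof of Theorem 5

Let $\tilde X_s$ be the trimmed mean of the first $s$ entries of a tape with mean $\mu$.

**Lemma 8** $\mathbb E\sup_s\tilde X_s\le(1+1/j)\mu$.

*Proof* Let $N_s(x)$ be the number of the first $s$ entries that exceed $x$. For $s>j$,
$$\tilde X_s=\int_0^1Q_s(x)\,dx,\qquad Q_s(x)=\frac{(N_s(x)-j)_+}{s-j}.$$
Fix $x$, and let $p=\Pr[X_1>x]$. For $N\le s$, the ratio $(N-i)/(s-i)$ is nonincreasing in $i\le j$. Hence
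$$Q_s(x)^{j+1}\le\binom{N_s(x)}{j+1}\Big/\binom s{j+1}.$$
The right side is a U-statistic with mean $p^{j+1}$. Doob's inequality gives $\Pr[\sup_sQ_s(x)\ge y]\le(p/y)^{j+1}$. Therefore
$$\mathbb E\sup_sQ_s(x)\le p+\int_p^\infty(p/y)^{j+1}dy=(1+1/j)p .$$
Integrating over $x$ proves the lemma. ∎

*Proof of Theorem 5* Let $\tilde\mu$ be the vector of estimates in a round $t>t_0$. The oracle guarantee and Lemma 8 give
$$\mathbb E\tilde\mu(A_t)\le\rho\,\mathbb E\tilde\mu(A^*)\le(1+1/j)\rho\,\mathrm{OPT}.$$
Also, $\tilde X_{i,s}\ge\bar X_{i,s}-j/s$ for every $s$. Each arm is played at most once with a given sample count, so
$$\mathbb E\sum_{t>t_0}\big(\mu(A_t)-\tilde\mu(A_t)\big)\le\sum_i\sum_{s\le T}\Big(\mathbb E|\bar X_{i,s}-\mu_i|+\frac js\Big)\le d\big(\sqrt T+j(1+\ln T)\big).$$
The last step uses $\mathbb E|\bar X_{i,s}-\mu_i|\le1/(2\sqrt s)$. The warm start adds at most $t_0k$. ∎
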